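\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\bO}{\mathbf O}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof That Cross-Validation Selects Good Decision Rules\\
Across Many Weak Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm can choose its rule for launching A/B test treatments by cross-validating a finite set $\cD$ of candidates on $N$ past experiments. Chou, Gray, Kallus, Bibaut, and Ejdemyr state that, when sample sizes are Poisson with mean $M_0$, leave-one-out selection has regret $O_p(\sqrt{\log|\cD|/(NM_0)})$ as $N\to\infty$. We prove this theorem from an identity between Poisson probabilities, a one-line calculus inequality, and Jensen's inequality. The argument uses only two moments. It bounds the expected regret explicitly for every $N$ and $\cD$, and it covers leave-$\ell$-out cross-validation at no extra cost. It also replaces a moment generating function bound in the original proof that is false in general. The constant in the $O_p$ depends on $M_0$, and an example shows that it must: for large experiments, our leave-one-out bound is sharp up to an absolute constant.
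\end{abstract}

\section{Introduction}

An A/B test ends with a choice of which arm to launch. Firms that run many tests delegate this choice to a \emph{decision rule}, and would like to know which rule earns the most. Replaying a rule on past tests gives a biased answer, because the same noise both picks the winner and scores it.

Chou et al.\ \cite{chou} propose scoring rules by cross-validation instead. They give two guarantees for experiments whose sizes are Poisson with mean $M_0$:
\begin{itemize}
\item \textbf{Unbiasedness} (their Theorem 3.1). After rescaling, the leave-$\ell$-out score of a rule has the same mean as the reward the rule earns on the full sample.
\item \textbf{Selection} (their Theorem 3.2, the main result). With bounded rewards, the rule with the best leave-one-out score trails the best rule in $\cD$ by $O_p(\sqrt{\log|\cD|/(NM_0)})$. Here the number of experiments $N$ grows and their mean size does not.
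\end{itemize}

We prove both from first principles. The original selection argument computes a compound Poisson moment generating function, bounds it on an interval, and leaves a Chernoff and union bound to the reader. We need none of these steps. We bound the regret, on every sample, by an expression involving products of quadratics with one factor per experiment. The expectation of such a product depends only on means and variances.

The shorter route also closes a gap. The compound Poisson formula in \cite{chou} would require the held-out scores within an experiment to be independent of one another and of the sample size, which they need not be. The bound derived from it can fail, and so can the reading of the theorem in which the $O_p$ constant is independent of $M_0$. The theorem is true in the regime for which it was stated, and our proof never examines the dependence between folds.

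The closest work is \cite{chou} itself, and we know of no other proof of its selection theorem. We keep its rescaled score and its reduction of regret to estimation error. Our unbiasedness proof is theirs, with one identity in place of repeated use of the Stein--Chen lemma \cite{chen}. The crude bound on each experiment's error appears, for $\ell=1$, in a preprint version of \cite{chou}. The calculus inequality is due to Delyon \cite[Proposition 12]{delyon}, and controlling a maximum by applying Jensen's inequality to the logarithm of a sum is standard \cite[Section 2.5]{blm}. Together these two devices give a maximal inequality of Nemirovski type, which is often proved through symmetrization \cite{dumbgen}. Our contribution is to show that they suffice for the whole selection theorem, and that the result is sharp.

Other work addresses neighboring questions. Chen et al.\ \cite{assure} select decision rules using a nearly unbiased welfare estimate, and Koch et al.\ \cite{koch} study policy learning in a Gaussian model of weak signals. The need for stability in leave-one-out estimation is classical \cite{kearns}, and parity rules like those in our example are a familiar way to violate it. Even for the majority classifier, the leave-one-out mean squared error from $n$ observations can be of order $n^{-1/2}$ rather than $n^{-1}$ \cite{nachum}.

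We proceed in three steps:
\begin{itemize}
\item Section~\ref{sec:setup} fixes the model.
\item Section~\ref{sec:method} contains the complete proofs of both guarantees.
\item Section~\ref{sec:example}, which those proofs do not use, shows that the dependence on $M_0$ cannot be improved.
\end{itemize}

\section{Framework and Notation}
\label{sec:setup}

We use the model of \cite{chou}. There are $N$ independent experiments. The $i$th has $K_i$ arms and $M_i\sim\mathrm{Poisson}(M_0)$ units per arm, where $M_0>0$. Unit $m$ of arm $k$ has outcome $O^i_{km}\in\mathbb R^J$. Given $M_i$, the outcomes are independent, with laws depending only on $i$ and $k$. The array of all outcomes in experiment $i$ is $\bO^i$.

Rewards are measured by a function $\psi$ with $|\psi(O^i_{km})|\le C$ almost surely for all $i,k,m$. Let $R_{ik}$ denote the mean of $\psi$ under the law of arm $k$ in experiment $i$.

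A decision rule $D$ is a measurable map that assigns an arm to a data array of any sample size, including zero. It may use that sample size. Its average return is
\[
\Gamma(D)=\frac1N\sum_{i=1}^N R_{iD(\bO^i)},
\]
which is random because the chosen arms are. Given a finite, nonempty set of rules $\cD$, the \emph{regret} of a selected rule $\hat D\in\cD$ is
\[
\Reg=\max_{D\in\cD}\Gamma(D)-\Gamma(\hat D)\ \ge 0.
\]

\section{Proposed Argument}
\label{sec:method}

Fix an integer $\ell\ge1$. The procedure to be analyzed is the following.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textsc{Leave-$\ell$-Out Selection} \cite{chou}
\begin{itemize}
\item The folds of experiment $i$ are the $P_i=\binom{M_i}{\ell}$ subsets $p\subseteq\{1,\dots,M_i\}$ of size $\ell$.
\item Delete fold $p$ from every arm to obtain $\bO^i_{-p}$, and score each rule on the deleted units:
\[
\hat R^{CV}_{ip}(D)=\frac1\ell\sum_{m\in p}\psi(O^i_{km}),
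\qquad\text{where } k=D(\bO^i_{-p}).
\]
\item Let $\hat D$ be any maximizer over $\cD$ of
$\hat\Gamma^{CV}(D)=\sum_{i,p}\hat R^{CV}_{ip}(D)\big/\sum_iP_i$, with $0/0=0$.
\end{itemize}
\end{minipage}}
\end{center}

The denominator is common to all rules, so $\hat D$ also maximizes $\sum_iX_i(D)$, where
\[
X_i(D)=\frac1\mu\sum_p\hat R^{CV}_{ip}(D),\qquad \mu=\frac{M_0^\ell}{\ell!}.
\]
Write $\bar X_i(D)=X_i(D)-R_{iD(\bO^i)}$ for the error of this rescaled score.

\begin{theorem}[Unbiasedness]\label{thm:unbiased}
For every experiment $i$ and rule $D$, we have $\E\bar X_i(D)=0$.
\end{theorem}

\begin{proof}
Let $\pi_n=e^{-M_0}M_0^n/n!$ and $r(n)=\E[R_{iD(\bO^i)}\mid M_i=n]$. Given $M_i=n\ge\ell$, each fold is independent of the $n-\ell$ units per arm on which the decision is made, so its score has mean $r(n-\ell)$. Since $\binom n\ell\pi_n=\mu\,\pi_{n-\ell}$,
\[
\E X_i(D)=\sum_{n\ge\ell}\pi_{n-\ell}\,r(n-\ell)=\E R_{iD(\bO^i)}.\qedhere
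\]
\end{proof}

This step needs only integrable rewards. Boundedness enters in the main theorem.

\begin{theorem}[Selection]\label{thm:main}
Let $\kappa=\E[(1+P_i/\mu)^2]$, which is finite and depends only on $M_0$ and $\ell$. For every $N$ and $\cD$,
\[
\E\,\Reg\le 4C\sqrt{\frac{\kappa\log|\cD|}{N}}.
\]
For $\ell=1$ we have $\kappa=4+1/M_0$, and so
\begin{equation}\label{eq:loo}
\E\,\Reg\le 4C\sqrt{1+4M_0}\,\sqrt{\frac{\log|\cD|}{NM_0}}.
\end{equation}
In particular, for each $M_0$, $\Reg=O_p\big(\sqrt{\log|\cD|/(NM_0)}\big)$ as $N\to\infty$.
\end{theorem}

\begin{proof}
For each pair $a=(D,D')\in\cD^2$, let $Z_i^a=\bar X_i(D)-\bar X_i(D')$. These variables are independent across $i$, have mean zero by Theorem~\ref{thm:unbiased}, and satisfy
\[
|Z_i^a|\le B_i:=2C(1+P_i/\mu),\qquad v:=\E B_i^2=4C^2\kappa .
\]
Let $D^*$ maximize $\Gamma$. Because $\hat D$ maximizes $\sum_iX_i$, the pair $\hat a=(\hat D,D^*)$ satisfies $N\,\Reg\le\sum_iZ_i^{\hat a}$.

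The quadratic $q(x)=1+x+x^2/3$ is positive, and for all real $x$,
\begin{equation}\label{eq:delyon}
x\le x^2/6+\log q(x).
\end{equation}
Indeed, the right side minus the left vanishes at $0$ and has derivative $x^3/(9q(x))$. For $t>0$, sum \eqref{eq:delyon} over $x=tZ_i^{\hat a}$, and then add the positive products for the other pairs inside the logarithm:
\[
tN\,\Reg\le\frac{t^2}6\sum_{i=1}^NB_i^2+\log\sum_{a\in\cD^2}\prod_{i=1}^Nq(tZ_i^a).
\]
By independence, each product has mean at most $(1+t^2v/3)^N\le e^{Nt^2v/3}$. Jensen's inequality therefore gives
\[
tN\,\E\,\Reg\le Nt^2v/2+2\log|\cD|.
\]
Dividing by $tN$ and taking the infimum over $t>0$ yields $\E\,\Reg\le2\sqrt{v\log|\cD|/N}$, as claimed.

When $\ell=1$, the variable $1+M_i/M_0$ has mean $2$ and variance $1/M_0$, which gives $\kappa$. The $O_p$ statement follows from \eqref{eq:loo} by Markov's inequality.
\end{proof}

The constant in \eqref{eq:loo} involves only $C$ and $M_0$, and it is uniform over any bounded range of $M_0$. Thus the candidate set may grow with $N$: the regret tends to zero whenever $\log|\cD|=o(N)$. Working with second moments is also what makes general $\ell$ free, since for $\ell\ge2$ the fold count $P_i$ has no finite exponential moment.

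\section{Example: Rules That Depend on Parity}
\label{sec:example}

Could the factor $\sqrt{1+4M_0}$ in \eqref{eq:loo} be replaced by an absolute constant? This section shows that it cannot. Throughout, $\ell=1$.

\subsection{Setup}

Take $d\ge1$ blocks of $n$ two-arm experiments, with $n$ even and $N=dn$. Only the sample sizes are random. In experiment $j$ of block $b$, every unit of arm 1 has outcome $((-1)^j,b)$, and every unit of arm 2 has outcome $(-(-1)^j,b)$. The reward is the first coordinate, so $C=1$.

For $\sigma\in\{-1,1\}^d$, the rule $D_\sigma$ launches arm 2 if the sample size is odd and $\sigma_b=-1$. Otherwise it launches arm 1. A sample of odd size is nonempty, so the rule can read $b$ whenever it needs to. Let $\cD$ consist of these $2^d$ rules. Neither the rules nor the outcomes depend on $n$ or $M_0$.

\subsection{Closed-Form Analysis}

Fix a block $b$, index its experiments by $j=1,\dots,n$, and let $I_j$ indicate that $M_j$ is even. Deleting one unit reverses the parity, so
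\begin{equation}\label{eq:parity}
R_{jD_\sigma(\bO^j)}=(-1)^j\big(I_j+\sigma_b(1-I_j)\big),\qquad
X_j(D_\sigma)=(-1)^j\frac{M_j}{M_0}\big(1-I_j+\sigma_bI_j\big).
\end{equation}
Both formulas also hold when $M_j=0$.

\paragraph{Error in one experiment.}
If $\sigma_b=-1$, then \eqref{eq:parity} gives $|\bar X_j(D_\sigma)|=1+M_j/M_0$, so $\E[\bar X_j(D_\sigma)^2]=4+1/M_0$. The proof in \cite{chou}, applied to a single experiment, asserts that $\E e^{t\bar X_j(D)}\le e^{t^2C^2/M_0}$ for small $t$. Expanding at $t=0$ would give $\E[\bar X_j(D_\sigma)^2]\le2/M_0$. That intermediate bound therefore fails for every $M_0>1/4$.

\paragraph{Regret across experiments.}
The same rules show that no other argument can remove the dependence on $M_0$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $M_0\ge160$. In this example, for all sufficiently large even $n$ and all $d\ge1$,
\[
\Pr\left(\Reg\ge\frac14\sqrt{\frac{\log_2|\cD|}{N}}\right)\ge\frac12 .
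\]
\end{theorem}

\begin{proof}
Both the return and the score are sums over blocks, and block $b$ involves only $\sigma_b$. Hence $N\,\Reg$ is a sum of $d$ nonnegative block regrets. Within a block, set
\[
S=\sum_{j=1}^n(-1)^jI_j,\qquad T=\sum_{j=1}^n(-1)^jI_j\frac{M_j}{M_0}.
\]
Sum \eqref{eq:parity} over $j$ and use $\sum_j(-1)^j=0$. Up to terms free of $\sigma$, the block's total return is $-\sigma_bS$ and its total score is $\sigma_bT$. Call the block \emph{bad} if $|S|\ge\sqrt n/4>|T-S|$. In a bad block, $S$ and $T$ have the same sign, so cross-validation chooses the wrong $\sigma_b$ and loses $2|S|\ge\sqrt n/2$.

Since $\E I_j=(1+e^{-2M_0})/2$, we have $\operatorname{Var}I_j=(1-e^{-4M_0})/4$. The central limit theorem, applied to the i.i.d.\ differences $I_{2j}-I_{2j-1}$, gives
\[
\Pr\big(|S|\ge\sqrt n/4\big)\longrightarrow
2\Phi\left(-\frac1{2\sqrt{1-e^{-4M_0}}}\right)>0.61,
\]
where $\Phi$ is the standard normal distribution function. The alternating signs make $\E[T-S]=0$, and
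\[
\operatorname{Var}(T-S)\le n\,\E[(M_j/M_0-1)^2]=n/M_0 .
\]
By Chebyshev's inequality, $\Pr(|T-S|\ge\sqrt n/4)\le16/M_0\le0.1$.

For large even $n$, each block is therefore bad with probability at least $1/2$. The blocks are independent, so with probability at least $1/2$ there are at least $d/2$ bad ones. On that event, $\Reg\ge d\sqrt n/(4N)=\frac14\sqrt{d/N}$.
\end{proof}

Even with two fixed rules, then, the ratio of the regret to $\sqrt{\log|\cD|/(NM_0)}$ can exceed $\sqrt{M_0}/4$ with probability at least $1/2$, for arbitrarily large $N$. In the range covered by Theorem~\ref{thm:sharp}, the expected regret matches \eqref{eq:loo} up to an absolute constant.

\section{Conclusion}

The selection theorem of \cite{chou} rests on three facts. Experiments are independent, Poisson sampling centers the rescaled cross-validation error, and that error has a square-integrable bound common to all rules. Inequality \eqref{eq:delyon} turns these facts directly into a finite-sample regret bound.

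For arbitrary rules, the guarantee improves with the number of experiments but does not tend to zero with their size. A bound that does so requires further assumptions, such as stability of the rules under deletion of a unit. It would be useful to determine the best such bound for the significance and proxy rules that firms use in practice.

\end{document}
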